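# Beyond Metric Dimension: A Sharp Sensor Threshold for Source Localization with Random Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Source localization asks for the origin of a diffusion on a known network, given the times at which it reaches a few sensors. With deterministic edge delays, polylogarithmically many random sensors suffice on a random regular graph. With random delays, tight bounds are known on the path, but the number needed on sparse random graphs has remained open. We identify an exponent $\beta_*$, defined by one equation in the Laplace transform of the delay. With $n^{\beta_*+\varepsilon}$ random sensors, a counting rule confines the source to $n^{\delta}$ candidates, for any $\delta>0$. With $n^{\beta_*-\varepsilon}$ random sensors, the observations are asymptotically independent of the source. The first statement holds for every delay with a bounded density. We prove the second under an explicit condition, which covers exponential delays in degrees 3, 4 and 5 and sufficiently concentrated delays in every degree. Outside this condition we obtain a smaller polynomial lower bound.

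## 1 Introduction

Many inference problems on networks ask where a spreading process began. An epidemic, a rumor or a contaminant starts at one vertex, and an observer who knows the network sees only when it reaches a set of monitored vertices (Pinto et al., 2012). The basic sample complexity question is how many such *sensors* are needed.

If every edge takes one unit of time, the sensors report graph distances and the answer is the metric dimension. On a random regular graph this is $O(\log^2 n)$ (Mathieu and Zhou, 2023). Random delays change the problem in two ways. The fastest route need not be a shortest path, so each report says little about the source. The reports also come from a single run of the process, so they share the randomness of the edges near the source.

We study this problem on random $d$-regular graphs with randomly placed sensors.

**Theoretical Contributions.** Let $\varphi$ be the Laplace transform of the delay, and let $\alpha$ solve $(d-1)\varphi(\alpha)=1$. Define $\beta_*\in(0,1)$ by
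$$
(d-1)\,\varphi\!\left(\alpha\,\frac{1-\beta_*}{2-\beta_*}\right)^{2-\beta_*}=1. \tag{1}
$$

- **Localization (Theorem 3.1):** With $n^{\beta_*+\varepsilon}$ sensors, a polynomial-time rule finds a set of $n^\delta$ vertices containing the source. It does not need the starting time.
- **Impossibility (Theorem 3.2):** With $n^{\min\{\beta_*,\bar\beta\}-\varepsilon}$ sensors, where $\bar\beta>0$ is explicit, no rule has a non-vanishing advantage over guessing, even given the starting time.
- **Sharp Threshold (Corollary 3.3):** The exponents agree whenever $\beta_*\le\bar\beta$. For the susceptible–infected epidemic on a random cubic graph, the threshold is $n^{0.158\ldots}$.

When $\beta_*>\bar\beta$, our bounds do not match.

**Methodological Contributions.** The lower bound handles the dependence between sensors by revealing all the times of a branching process that dominates the diffusion, and hiding only its placement in the graph. The second moment of the likelihood ratio is then controlled by a nonnegative count of coincidences between two independent placements.

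### 1.1 Related Work

Pinto et al. (2012) introduced localization from sparse arrival times. They derived the optimal estimator on trees with Gaussian delays and studied other networks by simulation. Spinelli et al. (2017) gave online placement algorithms. The closest work to ours is that of Lecomte et al. (2022), who determined the adaptive and non-adaptive query complexity with random delays when the graph is a path.

For deterministic delays, metric dimension and its variants on random graphs and trees were studied by Bollobás et al. (2013), Ódor and Thiran (2021), Mathieu and Zhou (2023) and Mürmann et al. (2025). In a different observation model the learner sees the whole infected set (Shah and Zaman, 2011). Like Khim and Loh (2017) in that model, we measure accuracy by the size of a confidence set.

Our proofs use several established ideas. Comparing first-passage percolation with a branching process is standard (Bhamidi et al., 2017), as are truncated second moments in detection problems (Arias-Castro and Verzelen, 2014) and switchings in the pairing model. Lemma 3.5 is a branching version of the lemma of Khas'minskii (1959). Lemma 3.7 combines the theorem of Friedman (2008) and Bordenave (2020) with a decomposition of Lubetzky and Peres (2016).

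## 2 Source Localization from Arrival Times

### 2.1 Graph and Diffusion Model

Fix $d\ge3$ and put $b=d-1$. Let $G$ be a uniformly random simple $d$-regular graph on $n$ vertices. The source $s$ and the sensors $S=(v_1,\dots,v_k)$ are independent uniform vertices. The edges carry independent delays distributed as $W$. The arrival time $T_v$ is the least total delay of a path from $s$ to $v$.

The learner knows the law of $W$ and sees $G$, $S$ and $T_S=(T_{v_1},\dots,T_{v_k})$. It does not see the delays.

We write w.h.p. for "with probability tending to one" and TV for total variation distance. Factors $n^{o(1)}$ are deterministic and uniform in all indices.

### 2.2 Model Assumptions

The law of $W$ does not depend on $n$.

**Assumption 2.1.** *$W$ has a bounded density $f$ on $(0,\infty)$.*

**Assumption 2.2.** *There is $r_0$ such that $\mathbb P(W>t+r_0)\le\frac12\mathbb P(W>t)$ for all $t\ge0$.*

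Assumption 2.2 is used only for the lower bound. It holds for bounded, exponential and positive truncated Gaussian delays.

Let $\varphi(\theta)=\mathbb Ee^{-\theta W}$, and let $\alpha>0$ solve $b\varphi(\alpha)=1$. The function
$$F(p)=b\,\varphi(\alpha(1-1/p))^p$$
is strictly decreasing on $[1,2]$. It satisfies $F(1)=b>1$ and, by Jensen's inequality, $F(2)<1$. Equation (1) says $F(2-\beta_*)=1$, so it has a unique solution in $(0,1)$.

Since $b^{-2}<\varphi(2\alpha)<b^{-1}$, we may also define
$$
\gamma=-\log_b\big(b\varphi(2\alpha)\big)\in(0,1),\qquad \bar\beta=\min\Big\{\frac13,\ \frac{2\gamma}{1+4\gamma}\Big\}.
$$

## 3 Sensor Complexity in Random Regular Graphs

### 3.1 Main Results

**Theorem 3.1 (Localization).** *Suppose Assumption 2.1 holds, and fix $\varepsilon,\delta\in(0,1)$. If $k\ge n^{\beta_*+\varepsilon}$, a polynomial-time algorithm outputs at most $n^\delta$ vertices that w.h.p. include $s$. It uses only differences of arrival times.*

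**Theorem 3.2 (Impossibility).** *Suppose Assumptions 2.1 and 2.2 hold, and fix $\varepsilon>0$. Let $s'$ be a uniform vertex independent of everything else. If $k\le n^{\min\{\beta_*,\bar\beta\}-\varepsilon}$, then*
$$\mathrm{TV}\big((G,S,T_S,s),\,(G,S,T_S,s')\big)\to0 .$$
*In particular, any list of $o(n)$ vertices computed from the observations misses $s$ w.h.p.*

**Corollary 3.3 (Sharp Threshold).** *Under both assumptions, $\beta_*$ is the exact threshold exponent whenever $\beta_*\le\bar\beta$. This condition holds in each of the following cases:*

1. *$W$ is exponential and $d\in\{3,4,5\}$.*
2. *$W\ge\frac23\mathbb EW$ almost surely, and $d$ is arbitrary.*
3. *$\operatorname{Var}(W)/(\mathbb EW)^2$ is below a positive constant depending only on $d$.*

The proofs are in Sections 4.6–4.8. For exponential delays the exponents are as follows.

| $d$ | 3 | 4 | 5 |
|---|---|---|---|
| $\beta_*$ | 0.158 | 0.238 | 0.288 |
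| $\bar\beta$ | 0.333 | 0.325 | 0.309 |

**Proof Sketch.** Let
$$Z_u(x)=\#\{v:\operatorname{dist}(x,v)=\ell,\ T_v\le u\}.$$
About $e^{\alpha u}$ vertices are reached by time $u$, so a typical vertex $x$ has $Z_u(x)\approx b^\ell e^{\alpha u}/n$. The source has a further contribution from its own paths of length $\ell$. Among the pairs $(\ell,u)$ for which this contribution dominates, it is at most about $n^{1-\beta_*}$. Sampling such a set of vertices takes $n^{\beta_*}$ sensors.

To make this precise, fix $\eta\in(0,1)$ and put
$$p=2-\beta_*,\qquad \theta=\alpha(1-1/p),\qquad \mu=-\varphi'(\theta)/\varphi(\theta).$$
Let $\ell$ be the largest integer with $(be^{\alpha\mu})^\ell\le n^{p(1-\eta)}$. Set $t=\mu\ell$ and
$$\Lambda=e^{\theta t}(b\varphi(\theta))^\ell=(b^\ell e^{\alpha t})^{1-1/p}=\Theta\big(n^{(p-1)(1-\eta)}\big).$$

**Proposition 3.4.** *W.h.p., $Z_t(s)\ge\Lambda n^{-o(1)}$. For every sufficiently small $\xi>0$ there is $\zeta\in(0,\eta/2]$ such that, w.h.p., at most $n^{5\xi}$ vertices $x$ satisfy $Z_{t+1}(x)\ge\Lambda n^{-\zeta}$.*

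*Proof.* See Section 4.4.

For the lower bound, we first replace the neighborhoods of the sensors by trees attached to the graph at independent random places. We then discard all routes that are both short and fast, since w.h.p. no sensor is reached by one. A second moment calculation shows that the remaining routes reveal nothing.

### 3.2 Supporting Lemmas on Diffusion Growth

We work in the pairing model, where each vertex has $d$ half-edges and the $N=dn$ half-edges are paired uniformly. With probability bounded away from zero the result is simple, and it is then uniform (Bollobás, 1980). It therefore suffices to prove both theorems in this model.

Give each half-edge $z$ its own independent delay $w(z)$, paid on leaving along $z$. This does not change the law of the arrival times, since an edge matters only in the direction away from its earlier endpoint.

The *successors* of $z$ are the $b$ other half-edges at the vertex of its partner. Let $P$ be the doubly stochastic matrix that moves to a uniform successor. Let $\mathsf t(z)$ be the least delay of a non-backtracking walk from $s$ that can next leave along $z$.

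**Particles.** Consider a forest with $d$ roots in which each node, or *particle*, has $b$ children. The roots count as siblings. Write $g_i$ for the generation of $i$, and $j\succeq i$ if $j$ is $i$ or a descendant of $i$.

- Particles have independent lifetimes distributed as $W$. The birth time $\tau_i$ is the sum of the lifetimes of the strict ancestors of $i$.
- Each particle has a position $X_i$, independent of $\tau$. The roots occupy the half-edges of $s$. The children of $i$ occupy the successors of $X_i$ in uniformly random order.

Process the particles in order of birth. Call $i$ *active* if it is a root or has an active parent, and no earlier active particle has position $X_i$. In that case let $w(X_i)$ be its lifetime, which has not influenced any earlier decision. The resulting delays are independent, and the procedure is Dijkstra's algorithm. Hence the active particles occupy distinct half-edges, these are exactly the reachable half-edges, and
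$$\mathsf t(X_i)=\tau_i\quad\text{for every active } i. \tag{2}$$

Put $D=\lceil(5/\gamma)\log_b n\rceil$. All sums over particles are restricted to generations at most $D$.

**Lemma 3.5.** *Let $(\mathcal F_g)$ be a filtration, and give each particle $i$ a nonnegative $\mathcal F_{g_i}$-measurable reward. Let $V_i$ be the total reward of all $j\succeq i$. Suppose that, for each $g\ge g_0$, the variables $V_i$ with $g_i=g$ are independent given $\mathcal F_g$ and satisfy $\mathbb E[V_i\mid\mathcal F_g]\le m_*$. Then $V=\sum_{g_i=g_0}V_i$ satisfies*
$$\mathbb E[e^{\lambda V}\mid\mathcal F_{g_0}]\le\exp\big(2\lambda\,\mathbb E[V\mid\mathcal F_{g_0}]\big)\qquad\text{for }0\le\lambda\le(4bDm_*)^{-1}.$$
*In particular, $V\le2\mathbb E[V\mid\mathcal F_{g_0}]+4bDm_*\log^2n$ except with probability $e^{-\log^2n}$.*

**Lemma 3.6.** *Fix $\vartheta\in(0,\alpha]$. Statements (i) and (ii) hold with probability $1-O(n^{-3})$, and (iii) and (iv) hold w.h.p.*

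*(i) Every particle with $e^{\alpha\tau_i}\le n$ has $g_i<D$.*

*(ii) For every $i$, $\ \sum_{j\succeq i}e^{-\vartheta(\tau_j-\tau_i)}(b\varphi(\vartheta))^{-(g_j-g_i)}\le\log^5n$.*

*(iii) For every $i$ with $g_i\le D$, $\ e^{-2\alpha\tau_i}\le b^{-\gamma g_i}\log^2n$.*

*(iv) For every $u\ge\sqrt{\log n}$, at least $e^{\alpha u}/\log n$ particles are born in $[u,u+1]$.*

Taking $\vartheta=\alpha$, statements (i) and (ii) give
$$
\sum_ie^{-\alpha\tau_i}\le n^{o(1)},\qquad \#\{i:\tau_i\le u\}\le n^{o(1)}e^{\alpha u}\quad\text{whenever }e^{\alpha u}\le n. \tag{3}
$$

**Lemma 3.7.** *(i) Let $J$ be the all-ones matrix. W.h.p., $\|P^j-J/N\|_2\le n^{o(1)}b^{-j/2}$ for all $j\le D$.*

*(ii) Two given non-sibling particles in generations at most $D$ lie at the same vertex with probability $O(D^2/n)$, over the choice of $G$ and $X$.*

*Proofs.* See Sections 4.1–4.3.

### 3.3 The Probe Model

For the lower bound, put $\beta=\min\{\beta_*,\bar\beta\}$, fix $\delta\in(0,\beta)$, and define $L$ and $t_0$ by
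$$L=\lfloor(1-2\beta)\log_bn\rfloor,\qquad e^{\alpha t_0}=n^{1-\delta}.$$

A *probe* is a tree outside the graph, consisting of one edge followed by a complete $b$-ary tree of depth $L$. Its edges have fresh independent delays. Let $W_0$ be the delay of the first edge, and let $\rho_y$ be the sum of the other $L$ delays on the path to a leaf $y$.

Each leaf has a *port* $Y_y$, which is an independent uniform half-edge. The *report* of the probe is
$$W_0+\min_y\big(\mathsf t(Y_y)+\rho_y\big)$$
if this is at most $t_0$, and $\infty$ otherwise.

**Proposition 3.8.** *Attach $q\le n^{\beta-\delta}$ independent probes to one diffusion, with ports $Y$ and reports $R$. There is a random law $\pi$, independent of $(G,s,Y)$, such that a vector $R^\circ$ of $q$ conditionally independent draws from $\pi$ satisfies*
$$\mathrm{TV}\big((G,s,Y,R),\,(G,s,Y,R^\circ)\big)\to0.$$
*Moreover, for each fixed $r\ge0$, w.h.p. $\pi([0,t_0-r])\ge n^{-\delta-o(1)}$.*

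*Proof.* See Section 4.5.

## 4 Proofs

### 4.1 Proof of Lemma 3.5

Put $m_i=\mathbb E[V_i\mid\mathcal F_{g_i}]$ and $a=1+1/(2D)$, so that $a^D<2$. We show by backward induction that
$$\mathbb E[e^{\lambda V_i}\mid\mathcal F_{g_i}]\le\exp(\lambda a^{D-g_i}m_i).$$
This is immediate in generation $D$.

Let $i$ have generation $g<D$ and reward $r_i$. Put $x=\lambda a^{D-g-1}\sum_jm_j$, where $j$ ranges over the children of $i$. Independence and the induction hypothesis give $\mathbb E[e^{\lambda V_i}\mid\mathcal F_{g+1}]\le e^{\lambda r_i+x}$. Since $0\le x\le1/(2D)$, we have $e^x\le1+ax$. Therefore
$$\mathbb E[e^{\lambda V_i}\mid\mathcal F_g]\le\exp\big(\lambda r_i+\lambda a^{D-g}(m_i-r_i)\big),$$
which completes the induction. Multiplying over generation $g_0$ gives the first claim, and Markov's inequality gives the second. ∎

### 4.2 Proof of Lemma 3.6

The expected number of generation-$D$ particles with $e^{\alpha\tau_i}\le n$ is at most $dn^2(b\varphi(2\alpha))^D\le dn^{-3}$. This proves (i).

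For (ii), apply Lemma 3.5 below $i$, with the summands as rewards. The rewards are at most one because $b\varphi(\vartheta)\ge1$. Their sums over successive generations form martingales, so we may take $m_*=D+1$. A union bound over the $n^{O(1)}$ particles proves (ii).

Statement (iii) is Markov's inequality for $\sum_ie^{-2\alpha\tau_i}b^{\gamma g_i}$, whose mean is $d(D+1)$.

For (iv), we use the limit theorem for age-dependent branching processes (Nerman, 1981). With a fixed number $b\ge2$ of children and non-lattice lifetimes, $e^{-\alpha u}$ times the number of births by time $u$ converges almost surely to a finite positive limit. Taking differences proves (iv). ∎

### 4.3 Proof of Lemma 3.7

Let $U$ be the $n\times N$ incidence matrix of vertices and half-edges, and let $\Sigma$ be the permutation matrix of the pairing. Then $bP=\Sigma(U^\top U-I)$. In the pairing model, w.h.p. all eigenvalues of $bP$ on $\mathbf 1^\perp$ have modulus at most $\varrho=\sqrt b+o(1)$ (Bordenave, 2020).

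Both factors of $bP$ are symmetric, preserve $\mathbf 1^\perp$, and have two distinct eigenvalues. By Jordan's lemma on pairs of projections, $\mathbf 1^\perp$ is an orthogonal sum of common invariant subspaces of dimension at most two. Triangularizing on each subspace bounds the norm of $(bP)^j$ by $\varrho^j+jb\varrho^{j-1}$. Since $D=O(\log n)$, this proves (i).

For (ii), expose the at most $2D$ pairs along the two lineages. The particles can share a vertex only if one of these pairs leads to a vertex already visited. Each does so with probability $O(D/n)$. ∎

### 4.4 Proof of Proposition 3.4

By the choice of $\mu$, the log-convex function $\vartheta\mapsto e^{\vartheta t}(b\varphi(\vartheta))^\ell$ is minimized at $\theta$. Evaluating it at $0$ and $\alpha$ gives $\Lambda\le b^\ell$ and $\Lambda\le e^{\alpha t}$. We also have $b^\ell e^{\alpha t}\le\Lambda n^{1-\eta}$. Hence
$$b^\ell\le n^{1-\eta},\qquad e^{\alpha t}\le n^{1-\eta}. \tag{4}$$

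**Step 1: The Source.** Biggins (1977) shows that if $c=\inf_{\vartheta\ge0}e^{\vartheta\mu}b\varphi(\vartheta)>1$, then almost surely $c^{\ell+o(\ell)}$ particles of generation $\ell$ are born by time $\mu\ell$. Here this number is $\Lambda n^{\pm o(1)}$.

Condition on $\tau$ and fix such a particle $i$. By (3) and (4), at most $n^{1-\eta+o(1)}$ particles have generation at most $\ell$ or birth time at most $t$. By Lemma 3.7(ii), with probability $1-o(1)$ no particle on the lineage of $i$ shares a vertex with a non-sibling among them.

In that case $i$ is active, and its vertex is at distance exactly $\ell$ from $s$. Within generation $\ell$, it shares that vertex only with its siblings. Markov's inequality for the number of exceptions gives $Z_t(s)\ge\Lambda n^{-o(1)}$ w.h.p.

**Step 2: Other Vertices.** Fix a graph satisfying Lemma 3.7(i), and fix a vertex $x$. Give a particle reward one if it is born by time $t+1$ at distance $\ell$ from $x$. By (2) and Lemma 3.6(i), the total reward bounds $Z_{t+1}(x)$.

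The matrix $U(bP)^{\ell-1}\Sigma U^\top$ counts non-backtracking walks of length $\ell$. The probability that $j$ steps of $P$ from $z$ end at distance $\ell$ from $x$ is therefore at most
$$
\big(P^jU^\top U(bP)^{\ell-1}\Sigma U^\top\big)(z,x)=\frac{db^{\ell-1}}n+E_j(z,x),\qquad\|E_j\|_2\le n^{o(1)}b^{(\ell-j)/2}.
$$

A sum of $j$ delays is at most $u$ with probability at most $e^{\vartheta u}\varphi(\vartheta)^j$. Use $\vartheta=\alpha$ with the first term above and $\vartheta=\theta$ with the second. The conditional mean reward of $i$ and its descendants is then at most
$$
n^{o(1)}\Lambda\Big(n^{-\eta}e^{-\alpha\tau_i}+e^{-\theta\tau_i}\sum_{j\le D}b^{(1-1/p)(j-\ell)}\min\{1,|E_j(X_i,x)|\}\Big). \tag{5}
$$
Since $0<1-1/p<1/2$, the sum over $j$ is at most $n^{o(1)}$.

Put $g_0=\lceil\xi\log_bn\rceil$ and $\zeta=\gamma\xi(1-1/p)/4$. Take $\xi$ small enough that $2\zeta\le\eta$ and $\xi+2\zeta\le(p-1)(1-\eta)$. Condition on generations up to $g_0$. By Lemma 3.6(iii), w.h.p. each particle of generation $g_0$ has $e^{-\theta\tau_i}\le n^{-2\zeta+o(1)}$, and so does each of its descendants. Thus Lemma 3.5 applies with $m_*=\Lambda n^{-2\zeta+o(1)}$.

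Now sum (5) over generation $g_0$. By Lemma 3.6(ii), the first term and the terms with $j<\ell-2g_0$ contribute at most $\Lambda n^{-2\zeta+o(1)}$. The $O(n^\xi)$ particles of earlier generations obey the same bound. Hence w.h.p., simultaneously for all $x$,
$$
Z_{t+1}(x)\le n^{o(1)}\Lambda\big(n^{-2\zeta}+H(x)\big),\qquad H(x)=\sum_{g_i=g_0}\ \sum_{\ell-2g_0\le j\le D}b^{(1-1/p)(j-\ell)}|E_j(X_i,x)|.
$$
The bound on $\|E_j\|_2$ gives $\|H\|_2\le n^{2\xi+o(1)}$. So at most $n^{4\xi+2\zeta+o(1)}\le n^{5\xi}$ vertices have $Z_{t+1}(x)\ge\Lambda n^{-\zeta}$. ∎

### 4.5 Proof of Proposition 3.8

In this proof, $p=2-\beta$ and $\theta=\alpha(1-1/p)$. Since $\beta\le\beta_*$, we have $\varphi(\theta)\le b^{-1/p}$. Since $\beta\le\bar\beta$,
$$b^{-L}=O(n^{-\beta}),\qquad b^{-\gamma L}=O(n^{-\beta/2}). \tag{6}$$

Fix $s$, a graph satisfying Lemma 3.7(i), and birth times satisfying Lemma 3.6 for $\vartheta\in\{\alpha,\theta\}$. In particular, for every $i$,
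$$\sum_{j\succeq i}e^{-\theta(\tau_j-\tau_i)}b^{-(1-1/p)(g_j-g_i)}\le n^{o(1)}. \tag{7}$$

From now on we consider only particles born by time $t_0$. By (3) there are $o(N)$ of them. Define $t_1$ by $e^{\alpha t_1}=n^{1-\beta}$, and let $\mathcal R=[t_1,t_0]\cup\{\infty\}$. Densities are taken with respect to Lebesgue measure plus a unit atom at $\infty$.

**Step 1: The Reference Law.** Let each leaf $y$ of a probe independently pick at most one particle, choosing each with probability $1/N$. Put $A_y=\tau_i+\rho_y$ if it picks $i$ and this sum is at most $t_0$. Otherwise put $A_y=\infty$. Let $\pi$ be the law of $W_0+\min_yA_y$, with values above $t_0$ replaced by $\infty$. It depends only on $\tau$.

By (3), $\mathbb P(\min_yA_y\le u)\le n^{o(1)}e^{\alpha u}/n$. Hence $\pi(\infty)\ge1/2$ and $\pi([0,t_1))\le n^{-\beta+o(1)}$.

The path to a leaf $y$ has $L$ branch points, and $b\varphi(\alpha)=1$. Therefore
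$$\mathbb E\Big[\sum_{y'\ne y}e^{-\alpha\rho_{y'}}\ \Big|\ \text{delays on the path to }y\Big]\le L. \tag{8}$$
Given those delays and the pick of $y$, all other $A_{y'}$ are thus infinite with probability at least $1-n^{-\delta+o(1)}$. For $u\in[t_1,t_0]$, it follows that
$$\pi(u)\ge\frac{b^L}{2N}\sum_if^{*(L+1)}(u-\tau_i).$$

The probability density $be^{-\alpha x}f(x)$ is bounded and has finite variance. Its mean $\bar\mu$ satisfies $e^{\alpha\bar\mu}\le b$, by Jensen's inequality. The local limit theorem for bounded densities (Petrov, 1975, Chapter VII) gives
$$b^{L+1}f^{*(L+1)}(x)\ge cL^{-1/2}e^{\alpha x}\qquad\text{when }|x-(L+1)\bar\mu|\le1,$$
for a constant $c>0$. Since $u-(L+1)\bar\mu\ge(\beta\log n-\log b)/\alpha$, Lemma 3.6(iv) applies at time $u-(L+1)\bar\mu$. We obtain
$$\pi(u)\ge n^{-1-o(1)}e^{\alpha u}\qquad(t_1\le u\le t_0). \tag{9}$$
This proves the last claim of the proposition.

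**Step 2: Inactive Particles.** Given $X$, let $\pi_X$ be the law of one report, averaged over its ports. By (2), it is obtained from the construction of $\pi$ by ignoring picks of inactive particles.

If $i$ is inactive, some particle on its lineage shares a position with another particle born by time $\tau_i$. By (3) and Lemma 3.7(ii), this has probability at most $n^{-1+o(1)}e^{\alpha\tau_i}$ over $(G,X)$. Markov's inequality then gives, w.h.p.,
$$\sum_{i\text{ inactive}}e^{-2\alpha\tau_i}\le n^{-1+o(1)}. \tag{10}$$

Under (10), the probability that some leaf picks an inactive particle and has $A_y\le u$ is at most $n^{o(1)}b^{-\gamma L}(e^{\alpha u}/n)^2$. Since $f$ is bounded, (6) and (9) give $|\pi_X-\pi|\le n^{-\beta/2+o(1)}\pi$ on $\mathcal R$. For two placements $X,X'$ satisfying (10), we conclude that
$$
\int_{\mathcal R}\frac{\pi_X\pi_{X'}}\pi\le2-\pi(\mathcal R)+\int_{\mathcal R}\frac{(\pi_X-\pi)(\pi_{X'}-\pi)}\pi\le1+n^{-\beta+o(1)}. \tag{11}
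$$

**Step 3: Truncation.** Return to the actual probe, in which $y$ picks the active particle at $Y_y$, if there is one. Define
$$\chi_i=\min_{a\preceq i}e^{\alpha\tau_a/(p-1)}b^{g_i-g_a}.$$
Call a pick of $i$ with $A_y\le t_0$ *bad* if
$$A_y<t_1\qquad\text{or}\qquad\chi_ib^Le^{\alpha A_y}<n^p,$$
and *good* otherwise.

The expected number of picks satisfying the first condition is at most $n^{-\beta+o(1)}$. The indicator of the second is at most $n^{p-1}(\chi_ib^L)^{-(1-1/p)}e^{-\theta A_y}$. Summing over the ancestor $a$ that attains the minimum, and using (7) and $\theta+\alpha/p=\alpha$, gives
$$\sum_ie^{-\theta\tau_i}\chi_i^{-(1-1/p)}\le n^{o(1)}\sum_ae^{-\alpha\tau_a}\le n^{o(1)}.$$
Since $b\varphi(\theta)\le b^{1-1/p}$ and $n^{p-1}/N\le n^{-\beta}$, we get
$$\mathbb E[\text{number of bad picks in one probe}\mid X]\le n^{-\beta+o(1)}. \tag{12}$$

Let $\nu_X(\cdot\mid Y)$ be the sub-probability density of one report, given its ports, on the event that no pick is bad. It is supported on $\mathcal R$.

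**Step 4: The Second Moment of One Probe.** For $X,X'$ satisfying (10), define
$$\langle X,X'\rangle=\mathbb E_Y\int_{\mathcal R}\frac{\nu_X(u\mid Y)\,\nu_{X'}(u\mid Y)}{\pi(u)}.$$
Take two copies of the probe, attached to $X$ and $X'$, with the same ports and independent delays. Reset $A_y$ or $A'_y$ to $-\infty$ at a bad pick. Then
$$\langle X,X'\rangle=\mathbb E\,\Phi\big(\min_yA_y,\ \min_yA'_y\big).$$
Here $\Phi(a,a')=\int_{\mathcal R}f_af_{a'}/\pi$, where $f_a$ is the density of $a+W_0$ with values above $t_0$ sent to $\infty$, and $f_{-\infty}=0$.

Put $\omega(a)=ne^{-\alpha a}$ for finite $a$, and $\omega(\pm\infty)=0$. By (9),
$$0\le\Phi(a,a')\le n^{o(1)}\big(1+\min\{\omega(a),\omega(a')\}\big). \tag{13}$$

Replace the shared ports by independent ports, one leaf at a time. After all replacements, the expectation of $\Phi$ is at most the left side of (11).

Consider the replacement at $y$. Write $A,A'$ for the values at $y$, and $M,M'$ for the minima over the other leaves. Let
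$$\Delta=\Phi(A\wedge M,A'\wedge M')-\Phi(M,A'\wedge M')-\Phi(A\wedge M,M')+\Phi(M,M').$$
The last three terms have the same expectation before and after the replacement. So the change in $\mathbb E\Phi$ equals the change in $\mathbb E\Delta$. Moreover, $\Delta=0$ if $A$ or $A'$ is $+\infty$. By (13),
$$|\Delta|\le n^{o(1)}\Big(1+\min\{\omega(A),\omega(A')\}+\sum_{y'\ne y}\big(\omega(A_{y'})+\omega(A'_{y'})\big)\Big).$$

Condition on the ports of $y$ and on the delays along its path in both copies. By (3) and (8), the last sum has conditional mean at most $n^{o(1)}$. By (12), the cases with a bad pick at $y$ then contribute at most $n^{-\beta+o(1)}$ in total over all leaves. When both picks are good, $\min\{\omega(A),\omega(A')\}\ge1$. Summing over the leaves gives
$$
\langle X,X'\rangle\le1+n^{-\beta+o(1)}+n^{o(1)}\sum_{i,j}K_{ij}\Big(\mathbf 1\{X_i=X'_j\}+\frac1N\Big), \tag{14}
$$
where
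$$K_{ij}=b^L\,\mathbb E\big[e^{-\alpha\max\{\tau_i+\rho,\ \tau_j+\rho'\}};\ \text{both picks are good}\big]$$
and $\rho,\rho'$ are independent sums of $L$ delays.

We bound $K_{ij}$ in two ways. For $a,a'\le t_0$ we have $e^{-\alpha\max\{a,a'\}}\le ne^{-\alpha(a+a')}$. Hence
$$K_{ij}\le b^{-L}ne^{-\alpha(\tau_i+\tau_j)}.$$
We also have $e^{-\alpha\max\{a,a'\}}\le e^{-\alpha a/2}e^{-\alpha a'/2}$, and a good pick of $i$ with value $a$ satisfies
$$e^{-\alpha a/2}=e^{-\theta a}(e^{-\alpha a})^{1/p-1/2}\le e^{-\theta a}(\chi_ib^L)^{1/p-1/2}n^{-\beta/2}.$$
Using $\varphi(\theta)\le b^{-1/p}$, we get
$$K_{ij}\le n^{-\beta}\psi_i\psi_j,\qquad\text{where }\psi_i=e^{-\theta\tau_i}\chi_i^{1/p-1/2}.$$

The first bound, with (3) and (6), controls the $1/N$ term in (14). Define
$$\kappa_{ij}=\min\{ne^{-\alpha(\tau_i+\tau_j)},\ \psi_i\psi_j\},\qquad\Omega=\sum_{i,j}\kappa_{ij}\mathbf 1\{X_i=X'_j\}.$$
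Then
$$\langle X,X'\rangle\le1+n^{-\beta+o(1)}(1+\Omega). \tag{15}$$

**Step 5: Coincidences Between Placements.** We have $\chi_i\le e^{\alpha\tau_i/(p-1)}$, and $2(p-1)^2\ge2-p$ because $\beta\le1/3$. Hence $\psi_i\le1$. For $j\succeq i$ we also have $\chi_j\le\chi_ib^{g_j-g_i}$. So (7) gives
$$\sum_{j\succeq i}\psi_jb^{-(g_j-g_i)/2}\le n^{o(1)}. \tag{16}$$

By Lemma 3.7(i), rows of $P^a$ and $P^{a'}$ have inner product at most $1/N+n^{o(1)}b^{-(a+a')/2}$. Use the first bound in $\kappa$ with the term $1/N$, and the second with the other term. By (3) and (16), for all particles $i,j$ and half-edges $z,z'$,
$$
\sum_{i'\succeq i}\sum_{j'\succeq j}\kappa_{i'j'}\sum_{z''}P^{g_{i'}-g_i}(z,z'')\,P^{g_{j'}-g_j}(z',z'')\le n^{o(1)}. \tag{17}
$$

Fix $(i,z)$ and apply Lemma 3.5 to the placement $X'$, giving particle $j$ the reward $\sum_{i'\succeq i}\kappa_{i'j}P^{g_{i'}-g_i}(z,X'_j)$. By (17), we may take $m_*=n^{o(1)}$. A union bound shows that w.h.p.
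$$\sum_{i'\succeq i}\sum_j\kappa_{i'j}P^{g_{i'}-g_i}(z,X'_j)\le n^{o(1)}\qquad\text{for all }i,z. \tag{18}$$

Now fix $X'$ satisfying (18). Apply Lemma 3.5 to $X$, with rewards $\sum_j\kappa_{ij}\mathbf 1\{X_i=X'_j\}$. The conditional means are bounded by (18). For $0\le\lambda\le n^{-\delta/2}$ we obtain
$$\mathbb E_Xe^{\lambda\Omega}\le1+o(1). \tag{19}$$

**Step 6: All Probes.** Let $\mathcal G$ be the set of placements satisfying (10) and (18). W.h.p. over $(G,s,\tau)$, it has conditional probability $1-o(1)$. Given $X$, the probes are independent.

Restrict the law of $(Y,R)$ to the event that $X\in\mathcal G$ and no pick is bad. Let $\mathcal L$ be the density of this restriction with respect to the law of $(Y,R^\circ)$. By (12), $\mathbb E\mathcal L=1-o(1)$. By (15), (19) and $q\le n^{\beta-\delta}$,
$$\mathbb E\mathcal L^2=\mathbb E_{X,X'}\big[\mathbf 1\{X,X'\in\mathcal G\}\langle X,X'\rangle^q\big]\le1+o(1).$$
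Hence $\mathbb E(\mathcal L-1)^2\to0$, so the conditional total variation distance tends to zero. Averaging over $(G,s,\tau)$ completes the proof, with $\pi$ defined arbitrarily for exceptional $\tau$. ∎

### 4.6 Proof of Theorem 3.1

Apply Proposition 3.4 with $\eta=\varepsilon/2$ and $5\xi<\delta$. Then $k\Lambda/n\ge n^\eta$ for large $n$.

For a threshold $u$, let the *score* of $x$ be the number of sensors at distance $\ell$ from $x$ that are reached by time $u$. Given the graph and the diffusion, the score is binomial with parameters $k$ and $Z_u(x)/n$.

Apply Chernoff bounds at $u=t$ and $u=t+1$. W.h.p., for all $u\in[t,t+1]$, the source has score at least $k\Lambda n^{-1-o(1)}$. All but $n^{5\xi}$ vertices have score at most $2k\Lambda n^{-1-\zeta}$. Thus $s$ is among the $n^{5\xi}$ highest scorers.

The algorithm tries the thresholds $\min_{v\in S}T_v+j$ for $j=0,\dots,\lceil t\rceil$, and outputs the $n^{5\xi}$ highest scorers for each. W.h.p. some sensor is reached by time $t$, so one of these thresholds lies in $[t,t+1]$. The output has size $O(n^{5\xi}\log n)\le n^\delta$. ∎

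### 4.7 Proof of Theorem 3.2

We may assume $\varepsilon<\beta$. Put $\delta=\varepsilon/4$. We construct the real problem from the probe model.

**Step 1: An Auxiliary Forest.** For each sensor, run an independent diffusion from the root of a $d$-regular tree until $m=\lceil n^{2\delta}\rceil$ nodes are reached. Call this time $\sigma$. The *local tree* consists of these nodes and their $(d-2)m+2$ unreached neighbors.

These neighbors would be reached at times of the form $\sigma+r$. Given the history up to $\sigma$, the residuals $r\ge0$ are independent. By Assumption 2.2, each is at most $r_0$ with probability at least $1/2$.

Attach $b$ probes to each unreached neighbor, and write $r_h$ for the residual belonging to probe $h$. The number of probes is a deterministic $q=O(n^{\beta-2\delta})$. The forest has $Q=O(qb^L)$ nodes, so
$$qQ/n=O(n^{-4\delta}). \tag{20}$$

**Step 2: Planting the Forest.** Let $(G_0,w_0)$ be a uniform pairing with independent delays. Give each root an independent uniform vertex, its *image*. These vertices are the sensors.

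Give each other node $y$ an independent uniform half-edge $Y_y$, whose vertex is its image. Assign the remaining half-edges of each image to the node's children in a fixed order. For leaves, the $Y_y$ serve as ports into $G_0$.

Process the forest edges in an order in which each is selected using only the delays of earlier edges. Dijkstra's algorithm provides such an order on the local trees. For the edge above $y$, let $z$ be the half-edge assigned to $y$ at its parent. If $z$ and $Y_y$ are distinct and neither is frozen, do the following:

1. Pair $z$ with $Y_y$ and pair their former partners with each other, unless $z$ and $Y_y$ were already paired.
2. Set $w(Y_y)$ to the delay of the forest edge.
3. Freeze $z$ and $Y_y$.

Otherwise do nothing. Call the result $(G,w)$.

By induction, given the history, the unfrozen half-edges are uniformly paired and the unassigned delays are independent. Each step either does nothing or resamples the partner of $z$, and that partner's delay, from their conditional law. Thus $(G,w,S)$ has the correct distribution. A pair of $G_0$ keeps both its pairing and its delays unless one of its half-edges is frozen.

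Finally choose $s$ independently, and let $R$ be the probe reports for $(G_0,w_0,s)$.

By (20), w.h.p. $s$ is not an image, and no node of a local tree shares its image with another node. The local trees then appear in $G$. Let $T_h$ be the least delay of a non-backtracking walk in $G$ from $s$ that ends by entering the local tree through the half-edge assigned to $h$. Splitting a fastest path at its last entry into the local tree gives, for each sensor $v$,
$$T_v=\sigma+\min_h(r_h+T_h), \tag{21}$$
where $h$ ranges over the probes of $v$.

**Step 3: Real and Virtual Walks.** We claim that w.h.p., for every probe $h$,
$$R_h=T_h\ \text{ if }T_h\le t_0,\qquad R_h=\infty\ \text{ otherwise}. \tag{22}$$

Read walks backwards from $h$. An *itinerary* specifies one of $b$ choices at each step after the first. It can be followed *really*, in $G$. It can also be followed *virtually*, down the probe for $L+1$ steps and then in $G_0$. In both cases delays are measured in the direction towards $h$.

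Call an itinerary *clean* if its forest nodes have images shared with no other node, and its subsequent vertices in $G_0$ are distinct and are not images. By Step 2, a clean itinerary gives the same walk and the same delay in both readings. It therefore suffices to show that w.h.p. no unclean itinerary reaches $s$ with delay at most $t_0$ in either reading.

A fixed itinerary of at most $D+1$ steps is unclean with probability $O(D(D+Q)/n)$. Indeed, its part in $G_0$ is independent of all images other than that of its leaf, and it intersects itself with probability $O(D^2/n)$. Given $G_0$ and the half-edges $Y_y$, the delays along a clean itinerary are independent.

Let $\mathcal M$ be the set of clean itineraries of length $0,\dots,D$ that have an unclean one-step extension. Since $b\varphi(\alpha)=1$, (20) gives
$$\mathbb E\sum_{\iota\in\mathcal M}e^{-\alpha\,\mathrm{delay}(\iota)}\le n^{o(1)}qQ/n\le n^{-4\delta+o(1)}. \tag{23}$$
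The calculation in Lemma 3.6(i) shows that w.h.p. every clean itinerary of length $D$ has delay greater than $t_0$. So every unclean itinerary of delay at most $t_0$ extends a member of $\mathcal M$.

Apply the particle coupling to reversed walks, and take a union bound in (3) over the $O(n)$ starting points. W.h.p., from every starting point and for every $u\le t_0$, real or virtual continuations of delay at most $u$ reach at most $n^{o(1)}e^{\alpha u}$ vertices. The number of vertices reached by unclean itineraries within delay $t_0$ is then at most
$$n^{o(1)}e^{\alpha t_0}\sum_{\iota\in\mathcal M}e^{-\alpha\,\mathrm{delay}(\iota)}.$$
By (23), this is $o(n)$ w.h.p. Since $s$ is independent and uniform, (22) follows.

**Step 4: Independence from the Source.** Consider the event that every sensor has a probe with $r_h+R_h\le t_0$. If $R$ is replaced by $R^\circ$, the last claim of Proposition 3.8 bounds its failure probability by
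$$o(1)+k\exp(-mn^{-\delta-o(1)})=o(1).$$
The first claim of that proposition shows that the event also holds w.h.p. for $R$. On this event, (21) and (22) give $T_v=\sigma+\min_h(r_h+R_h)$ for every sensor.

Thus $(G,S,T_S)$ equals, w.h.p., a function of $G_0$, the ports, the reports, the local trees, and the labels of the non-leaf nodes. The last two are independent of the probe model. By Proposition 3.8, replacing $R$ by $R^\circ$ changes the joint law with $s$ by $o(1)$ in total variation. After this replacement, the arguments of the function are jointly independent of $s$. ∎

### 4.8 Proof of Corollary 3.3

The first statement combines the two theorems. All exponents are unchanged by rescaling $W$, so assume $\mathbb EW=1$.

For exponential delays, $\alpha=b-1$ and $\gamma=\log_b(2-1/b)$. With $p=2-\beta_*$, equation (1) becomes $(b-(b-1)/p)^p=b$. Solving it for $b=2,3,4$ gives the table in Section 3.1.

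Next suppose $W\ge2/3$. From $e^{-\alpha}\le\varphi(\alpha)\le e^{-2\alpha/3}$ we get $\log b\le\alpha\le\frac32\log b$. Then $b\varphi(2\alpha)\le e^{-2\alpha/3}\le b^{-2/3}$, so $\gamma\ge2/3$ and $\bar\beta=1/3$. Jensen's inequality gives $F(5/3)\ge be^{-2\alpha/3}\ge1$, so $\beta_*\le1/3$.

Finally, as $\operatorname{Var}(W)\to0$, we have $\varphi(\vartheta)\to e^{-\vartheta}$ uniformly on compact sets. Hence $\alpha\to\log b$ and $\gamma\to1$, while $F(5/3)\to b^{1/3}>1$. So $\beta_*<1/3=\bar\beta$ once the variance is small enough. ∎

## 5 Conclusion

For the delay laws of Corollary 3.3, source localization on a random regular graph has a sharp threshold at $n^{\beta_*}$ random sensors. Below it, the arrival times are asymptotically independent of the source. Above it, counting early sensors on one sphere around each vertex reduces the candidates to an arbitrarily small power of $n$.

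Two questions remain. First, we have not proved that $\beta_*$ is optimal when $\beta_*>\bar\beta$, as happens for exponential delays in large degree. Our probes must be deep enough to satisfy (6) and small enough to satisfy (20), and these requirements conflict beyond $\bar\beta$. We conjecture that the threshold is still $\beta_*$. Second, our lower bound concerns random sensors, and it does not determine whether a placement chosen after inspecting the graph can lower the exponent.
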